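# THE PRICE OF NORMALISATION: REGRET LOWER BOUNDS FOR SQUARED FAMILY MDPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a squared family MDP, the transition density is the normalised square of a linear function of $d$ parameters, mixed with weight $\epsilon$ with a base measure. The known $\tilde O(dH\sqrt T)$ regret bound assumes a curvature constant $c$ and a normaliser identically equal to one. We prove lower bounds for $\epsilon\le 1/2$, $c\le1/20$, $H\ge2$, large $d$ and polynomially large $T$. Let $\tau=\min\{H,1/\epsilon\}$. Under the same assumptions, the worst-case regret of every algorithm is $\tilde\Omega(\min\{d,\,d^{3/5}c^{-2/5}\}\sqrt{\tau T})$. The construction combines expander sparsification with moment matching. If the normaliser may range over $[1,\kappa]$ for a fixed $\kappa>1$, the bound becomes $\Omega(d\sqrt{\kappa\tau T})$. We also show that optimistic maximum likelihood achieves $\tilde O(d\sqrt{\kappa\tau T})$, with $c$ appearing only in a lower-order term. This determines the minimax regret up to logarithms when $\kappa>1$, and when $\kappa=1$ and $c\le1/d$. For $\kappa=1$ and larger $c$, our bounds do not meet.

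## 1 Introduction

A regret bound measures the difficulty of a model class only when a lower bound accompanies it. Anonymous (2027) introduced squared family MDPs, whose normalisers are explicit quadratic forms in the parameter. They proved a bound with leading term $\tilde O(dH\sqrt{T/c})$ and gave no lower bound.

The usual hard instances do not satisfy their assumptions. Such an instance hides $x\in\{\pm1\}^n$ and pays according to the overlap $q=\langle a,x\rangle/n$. In a squared family one would use the amplitudes $1\pm\Delta q$, but then the normaliser is $1+\Delta^2q^2$ instead of one. Further outcomes can absorb the difference, but the curvature condition forces the model to be informative in every direction that those outcomes use. The effect can be large: when the squared family kernel is constant, as in their example of a normalised parameter set, we show that the leading term is only $\tilde O(\sqrt{d\tau T/c})$.

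We show that the forced information can be spent on nuisance parameters. In the regime of the abstract, our contributions are the following.

- **Exact normalisation.** We prove a lower bound $\tilde\Omega(\min\{d,d^{3/5}c^{-2/5}\}\sqrt{\tau T})$ under all the assumptions of Anonymous (2027). A $\sqrt d$ rate is therefore impossible even at constant curvature.
- **Varying normalisers.** Any fixed slack $\kappa>1$ forces regret $\Omega(d\sqrt{\kappa\tau T})$ at constant curvature. Without a bound on $\kappa$, worst-case regret is linear in a fixed dimension.
- **Tightness.** Their algorithm, with a smaller confidence radius, matches these bounds up to logarithms if $\kappa>1$ or $c\le1/d$.

## 2 Related Works

**Lower Bounds for Parametric MDPs.** The closest results concern linear mixture MDPs (Zhou et al., 2021) and multinomial logistic MDPs (Park et al., 2024; Boudart et al., 2026). From this line we borrow the hypercube argument for linear bandits (Lattimore & Szepesvári, 2020, Chapter 24) and the persistent rewards of Jaksch et al. (2010). Lattimore & Hao (2021) and Rajaraman et al. (2024) study bandits with quadratic and general ridge rewards. None of these models has a quadratic normalisation constraint.

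**Sharper Upper Bounds.** Wang et al. (2024) give variance-dependent bounds for optimistic maximum likelihood in terms of an eluder dimension. Variance arguments of this kind (see also Azar et al., 2017) are the source of our gain in $H$. Mixing times replace the horizon in Ortner (2020). Curvature constants have been moved to lower-order terms for logistic models (Faury et al., 2020), including by localisation inside the analysis (Bakhtiari et al., 2026). Our upper bound adapts these ideas.

**Tools.** We use random Cayley expanders (Alon & Roichman, 1994), moment-matching priors (Valiant & Valiant, 2011; Wu & Yang, 2016), and the control of mutual information by log-Sobolev inequalities (Aras et al., 2019).

The new ingredient is *an exactly normalised family whose extra outcomes supply the required curvature while concealing the optimal action*.

## 3 Preliminaries

### 3.1 Markov Decision Processes (MDPs)

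A learner plays $K$ episodes of length $H\ge2$ from a fixed initial state, and $T=KH$. Rewards are known and lie in $[0,1]$. The transition kernel is unknown and is the same at every step. We write $\mathrm{Regret}(K)$ for $K$ times the optimal value minus the learner's expected total reward.

### 3.2 Squared Families

Let $\mu$ be a probability measure on the states and let $\psi(s,a,s')\in\mathbb R^d$ be a feature map. The kernel, normaliser and amplitude of the squared family (Tsuchida et al., 2025) are

$$\mathcal K(s,a)=\int\psi\psi^\top\mu(ds'),\qquad z_\theta(s,a)=\theta^\top\mathcal K(s,a)\theta,\qquad u_\theta=\frac{\psi^\top\theta}{\sqrt{z_\theta}}.$$

Put $g(u)=\sqrt{(1-\epsilon)u^2+\epsilon}$ and $\iota(u,u')=\int_0^1g'(u'+\lambda(u-u'))\,d\lambda$. The squared Hellinger distance is $\mathrm{SH}(p:p')=\frac12\int(\sqrt p-\sqrt{p'})^2d\mu$.

## 4 The Regret of Squared Family MDPs

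### 4.1 Definitions and Assumptions

Throughout, $0<\epsilon\le1/2$ and $\tau=\min\{H,1/\epsilon\}$.

**Definition 4.1.** *A squared family MDP with normaliser range $\kappa\ge1$ has transition density $p_\theta=g(u_\theta)^2$ with respect to $\mu$. The true parameter $\theta^*$ lies in a known compact set $\Omega$, and $1\le z_\theta(s,a)\le\kappa$ for all $\theta\in\Omega$ and all $(s,a)$.*

**Assumption 4.2.** *$\|\psi\|_2\le B$, and $\|\theta\|_2\le R$ on $\Omega$.*

**Assumption 4.3.** *$\mathcal K(s,a)\succ0$ for all $(s,a)$.*

**Assumption 4.4 (Curvature).** *For all $(s,a)$ and $\theta,\theta'\in\Omega$,*
$$\int\iota(u_\theta,u_{\theta'})^2\,\psi\psi^\top\mu(ds')\succeq c\,\mathcal K(s,a).$$

For $\kappa=1$ these are the identically numbered assumptions of Anonymous (2027). They also take $\Omega$ to be a *full normalised set*, such as

$$\Omega=\{\theta:\ \theta_1\ge1/2,\ \|\theta\|_2\le R,\ z_\theta(s,a)=1\text{ for all }(s,a)\}.\tag{1}$$

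### 4.2 Regret Bounds

Below, $C$ and $d_0$ are absolute constants.

**Theorem 4.5 (Exact normalisation).** *Let $d\ge d_0$, $0<c\le1/20$ and $T\ge\tau d^4/\epsilon$. There is a squared family MDP with finitely many states and actions, $\kappa=1$ and parameter set (1), which satisfies Assumptions 4.2–4.4 with $B\le C\log^{3/2}d$ and $R\le\sqrt d$. In it, every algorithm has, for some $\theta^*\in\Omega$,*

$$\mathrm{Regret}(K)\ge\frac{\min\{d,\ d^{3/5}c^{-2/5}\}}{C\log^3d}\,\sqrt{\tau T}.$$

**Theorem 4.6 (Varying normaliser).** *Let $d\ge d_0$ and $\kappa>1$. For every $K$ there is a squared family MDP with range $\kappa$ which satisfies Assumptions 4.2–4.4 with $c=1/10$, $B\le C\sqrt\kappa$ and $R=\sqrt2$. In it, every algorithm has, for some $\theta^*\in\Omega$,*

$$\mathrm{Regret}(K)\ge C^{-1}\min\{d\sqrt{\kappa\tau T},\ T,\ T\sqrt{\kappa-1}\}.$$

*If Assumption 4.4 is dropped, $\epsilon=1/2$ and $\kappa\ge25$, the right side can be replaced by $C^{-1}\min\{\kappa d\sqrt T,\ T\}$.*

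Taking $\kappa=T$ gives linear regret in dimension $d_0$. A tractable normaliser alone therefore does not make the class learnable.

For the upper bound we use Squared Family UCRL (Anonymous, 2027, Algorithm 1). Before episode $k$ it computes the maximum likelihood estimate $\hat\theta_k\in\Omega$. It forms the set $\mathcal C_k$ of parameters whose squared Hellinger distances to $\hat\theta_k$, summed over past state-action pairs, are at most $\beta$. It then plays the policy $\pi_k$ of a pair $(\theta_k,\pi_k)$ with largest value among $\theta_k\in\mathcal C_k$. As in that paper, we assume this maximum is attained.

**Theorem 4.7 (Upper bound).** *Let $\Lambda=\log(TBR/\epsilon)$, and let $\beta$ be a suitable constant multiple of $d\Lambda$. Under Definition 4.1 and Assumptions 4.2–4.4,*

$$\mathrm{Regret}(K)\le Cd\Lambda\sqrt{\kappa\tau T}+C\kappa H\tau^3d^2\Lambda^2/c^2.$$

*If $\mathcal K(s,a)$ is constant, the regret is also at most $C(\Lambda\sqrt{d\tau T/c}+\tau d\Lambda^2/c+H\tau)$.*

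Comparing the three theorems gives the following.

**Corollary 4.8.** *Let $d\ge d_0$, $c\le1/20$ and $B=R=Cd\sqrt\kappa$. Let $T$ exceed a fixed polynomial in $d,H,\kappa,1/c,1/\epsilon$ and, if $\kappa>1$, in $1/(\kappa-1)$. If $\kappa>1$ or $c\le1/d$, the minimax regret is $\tilde\Theta(d\sqrt{\kappa\tau T})$.*

For $\kappa=1$ and $c\le1/d$, the leading term $dH\sqrt{T/c}$ can thus be divided by $H/\sqrt{c\tau}$ and, up to logarithms, by no more. The proofs are in Appendix A.

## 5 The Hard Instances

Both instances start from a *one-step model*. This consists of a finite outcome set with a probability measure $\mu_0$, features $\psi_0(a,o)$, a reward $r_0(o)\in[0,1]$, and a set of parameters with $\theta_1=1$. Playing $a$ draws an outcome from the density $p_\theta$. Lemma A.1 turns such a model into an MDP in which the learner has roughly
$$N=\lceil4T/\tau\rceil\le5T/\tau$$
draws.

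### 5.1 An Exactly Normalised Instance

The construction has three parts.

1. An expander approximates $q^2$ to accuracy $v$ by about $n/v^2$ products $x_ix_j$. These products are stored as coordinates of $\theta$, so they can be cancelled linearly.
2. The remaining error is absorbed by outcomes far below the smoothing level $\epsilon$, which are almost uninformative.
3. Curvature is restored by rare *decoy* outcomes. Each $x_i$ is a linear function of the decoy amplitudes, but samples follow the squared amplitudes, and about $d$ of them reveal almost nothing about $x_i$.

Ignoring logarithms, the learner sees $cvn^2$ decoys in the time needed to solve the bandit. Balancing $cvn^2\approx d\approx n/v^2$ gives $n\approx d^{3/5}c^{-2/5}$.

**Sizes.** With $\alpha\in(0,1]$ a small absolute constant, set

$$n=\Big\lfloor\frac{\min\{d,d^{3/5}c^{-2/5}\}}{\log^3d}\Big\rfloor,\quad M=\lceil2\log d\rceil,\quad D=\Big\lfloor\frac d{3n}\Big\rfloor,\quad J=\Big\lfloor\frac d{6nM}\Big\rfloor,$$

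$$v=\sqrt{4\log d/D},\qquad\Delta=\alpha n/\sqrt N,\qquad\nu=1000\,c\,\Delta^2vM^2.$$

**The expander.** For shifts $s_1,\dots,s_D\in\mathbb Z_n$, let $A$ be the symmetric circulant matrix with $w^\top Aw=\frac1D\sum_{i,r}w_iw_{i+s_r}$. Its eigenvalues are $\frac1D\sum_r\cos(2\pi ks_r/n)$ for $k\in\mathbb Z_n$. For independent uniform shifts, Hoeffding's inequality puts all those with $k\ne0$ in $[-v,v]$, except with probability at most $2ne^{-Dv^2/2}<1$. Fix such shifts. Then

$$W:=A-\tfrac1n\mathbf 1\mathbf 1^\top+vI\quad\text{satisfies}\quad0\preceq W\preceq2vI.\tag{2}$$

**The parameters.** Define two sets of phases,
$$\mathcal W_+=\{j+\tfrac12:0\le j<M\},\qquad\mathcal W_-=\{j+\tfrac14:0\le j<M\}.$$
The coordinates of $\theta$ are $\theta_1$, $y_{ir}$ and $\zeta_{ib\omega}$, where $i\in\mathbb Z_n$, $r\le D$, $b\le J$ and $\omega\in\mathcal W_+\cup\mathcal W_-$. There are at most $1+2d/3$ of them, and we add unused coordinates to reach dimension $d$.

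A point of $\Omega$ is specified by $x\in\{\pm1\}^n$ and phases $\omega_{ib}\in\mathcal W_{x_i}$, through

$$\theta_1=1,\qquad y_{ir}=x_ix_{i+s_r},\qquad\zeta_{ib\omega}=\mathbb 1\{\omega=\omega_{ib}\}.$$

Unused coordinates are zero. Every such point has norm $R=\sqrt{1+nD+nJ}\le\sqrt d$.

For $0\le j<M$, define linear forms on $\mathbb R^d$ by

$$\xi_{ibj}=\sum_\omega\Big|\sin\frac{\pi(j+\omega)}M\Big|\,\zeta_{ib\omega},\qquad x_i=\frac{2\bar\xi_i-(\sigma_++\sigma_-)\theta_1}{\sigma_+-\sigma_-}.\tag{3}$$

Here $\bar\xi_i$ is the average of $\xi_{ibj}$ over $(b,j)$. The number $\sigma_\pm$ is the average of $|\sin(\pi(j+\omega)/M)|$ over $j$, which is the same for all $\omega\in\mathcal W_\pm$. On $\Omega$, the form $x_i$ equals the sign $x_i$.

**The outcomes.** Actions are $a\in\{\pm1\}^n$. Let $w_i=a_ix_i$ and $q=\frac1n\sum_iw_i$, both linear in $\theta$. Table 1 lists the outcomes. The measure $\mu_0$ is uniform within each group, and

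$$Z=\tfrac{1-\nu}3\big(2+\Delta^2v+\Delta^4/4\big)+2\nu M^2.$$

Table 1: The exactly normalised one-step model.

| Group | Outcomes | $\mu_0$-mass | $\sqrt Z\,\psi_0^\top\theta$ |
|---|---|---|---|
| 1 (reward) | $\pm$ | $(1-\nu)/3$ | $\theta_1\pm\Delta q$ |
| 2 (balance) | $(i,r)$ | $(1-\nu)/3$ | $\theta_1-\frac12\Delta^2a_ia_{i+s_r}y_{ir}$ |
| 3 (hidden) | $i$ | $(1-\nu)/3$ | $\Delta(W^{1/2}w)_i$ |
| 4 (decoy) | $(i,b,j)$ | $\nu$ | $2M\xi_{ibj}$ |

The reward is $1$ at $+$, $0$ at $-$, and $1/2$ elsewhere.

### 5.2 An Instance with a Varying Normaliser

Let $n=d-1$ and $\Omega=\{(1,x):\|x\|_2\le1\}$. Actions are unit vectors $a\in\mathbb R^n$. Put

$$q=\langle a,x\rangle,\qquad G=(3+\sqrt\kappa)/4,\qquad L=G\theta_1-(G-1)q.$$

There are two outcomes $\pm$ of equal mass, with rewards $1$ and $0$, and $\psi_0^\top\theta=L\pm\Delta q$. The value of $\Delta$ is chosen in Appendix A.4. The normaliser is near one at the best action and of order $\kappa$ away from it. The signal is therefore weak until the best action has almost been found.

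## 6 Discussions

**Limitations.** For $\kappa=1$ and $c\gg1/d$ we do not determine the optimal exponent of $d$, and we do not claim that $3/5$ is sharp. The required size of $T$ and the lower-order term of Theorem 4.7 are not optimised. All results concern known features and ignore computation.

**Conclusions.** In the regime studied, the horizon enters the leading term through $\sqrt{\min\{H,1/\epsilon\}}$. Linear dependence on $d$ is necessary under any fixed slack in the normaliser, or when $c\le1/d$. Exact normalisation with constant curvature cannot bring the exponent below $3/5$.

## A PROOFS OF THE REGRET BOUNDS

### A.1 Notations

Constants in $O(\cdot)$ are absolute, and $e_1,\dots,e_d$ is the standard basis. Let $\mathcal U=\{\pm\sqrt d\,e_k:k\le d\}$. A uniform element of $\mathcal U$ has mean zero and covariance $I$. Since $g'$ is increasing,

$$u,u'\ge\tfrac12\quad\Longrightarrow\quad\iota(u,u')^2\ge g'(\tfrac12)^2=\frac{(1-\epsilon)^2}{1+3\epsilon}\ge\frac1{10}.\tag{4}$$

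### A.2 From One-Step Models to MDPs

Call a one-step model *$\gamma$-hard* if there is a prior on $\Omega$ with the following property. Every procedure that makes at most $N$ adaptive draws and then names an action has expected suboptimality at least $\gamma$.

The *lift* of a one-step model has states $(f,o)$, where $f\in\{0,1\}$ is a flag. Its base measure is $\mu=\mathrm{Bernoulli}(1/\tau)\otimes\mu_0$, its reward is $r_0(o)$, and its initial state has $f=1$. Its features are

$$\psi\big((f,o),a,(f',o')\big)=\begin{cases}\psi_0(a,o'),&f=1,\\ \mathbb 1\{r_0(o')=r_0(o)\}\,e_1\big/\sqrt{\mu_0(r_0=r_0(o))},&f=0.\end{cases}$$

At flagged states, the kernel, normaliser and curvature are those of the one-step model. At unflagged states, $z_\theta=1$ and (4) gives curvature $1/10$.

**Lemma A.1.** *In the lift of a $\gamma$-hard model, every algorithm has Bayesian regret at least $\gamma T/48$.*

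*Proof.* The flags are independent of one another and can be sampled in advance. An unflagged step does not depend on $\theta$ or on the action. It keeps the reward with probability $1-\epsilon$ and otherwise resamples from $\mu_0$.

By backward induction, an action with one-step suboptimality $\gamma'$, played at a flagged step $h$, loses $w_h\gamma'$ in optimal $Q$-value, where

$$w_h=\sum_{j=0}^{H-h-1}\big((1-1/\tau)(1-\epsilon)\big)^j.$$

The regret is the expected sum of these losses. For $h\le H/2$, at least $\tau/2$ of the terms are at least $(1-1/\tau)^\tau\ge1/4$, so $w_h\ge\tau/8$. There are at least $T/3$ such steps.

Fix one of them. The number of earlier flags has mean at most $K+T/\tau\le2T/\tau$ and is independent of the current flag. With probability at least $1/(2\tau)$, the step is therefore flagged and has at most $N$ flagged predecessors. Conditionally on such a flag sequence, the algorithm is a procedure with at most $N$ draws. The regret is thus at least $\frac T3\cdot\frac1{2\tau}\cdot\frac\tau8\cdot\gamma$. □

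### A.3 Proof of Theorem 4.5

The condition on $T$ gives $\Delta^2\le\epsilon/d^2$. For large $d$ we therefore have

$$v\le1,\qquad\Delta^2M^4=o(1),\qquad\nu M^2=o(1),\qquad\tfrac12\le Z\le1,\qquad nJ\ge\frac d{7M}.$$

**Step 1: normalisation.** Let $Q_1,\dots,Q_4$ be the mean squares of the last column of Table 1 within each group. They are quadratic forms on $\mathbb R^d$. On $\Omega$,

$$Q_1=1+\Delta^2q^2,\qquad Q_2=1-\Delta^2\frac{w^\top Aw}n+\frac{\Delta^4}4,$$
$$Q_3=\Delta^2\Big(\frac{w^\top Aw}n-q^2+v\Big),\qquad Q_4=2M^2.$$

The last identity holds because $\sin^2(\pi(j+\omega)/M)$ averages to $1/2$ over $j$, for every $\omega$. Hence $\frac{1-\nu}3(Q_1+Q_2+Q_3)+\nu Q_4=Z$, so $z_\theta=1$ for every action.

**Step 2: curvature.** We use the identity

$$\sum_{j=0}^{M-1}\sin\frac{\pi(j+\varphi)}M=\frac{\cos(\pi(\varphi-\frac12)/M)}{\sin(\pi/2M)}.$$

Taking $\varphi=1/2$ and $\varphi=1/4$ gives

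$$\sigma_+-\sigma_-=\frac{1-\cos(\pi/4M)}{M\sin(\pi/2M)}\ge\frac1{6M^2}.$$

By (3), $x_i^2\le288M^4(\bar\xi_i^2+\theta_1^2)$ on all of $\mathbb R^d$. Now (2), Jensen's inequality and $\theta_1^2\le Q_1$ give, again on all of $\mathbb R^d$,

$$Q_3\le\frac{2\Delta^2v}n\sum_ix_i^2\le144\Delta^2vM^2Q_4+576\Delta^2vM^4Q_1.$$

Let $U=\frac{1-\nu}3(Q_1+Q_2)+\nu Q_4$. The choice of $\nu$ gives $c\frac{1-\nu}3Q_3\le U/20$. Since $c\le1/20$,

$$c\,Z\,\theta^\top\mathcal K\theta=cU+c\tfrac{1-\nu}3Q_3\le U/10.$$

On $\Omega$, every amplitude in groups 1, 2 and 4 is at least $1/2$. For group 4 this uses $2M\sin(\pi/4M)\ge1$. By (4), the matrix on the left of Assumption 4.4 dominates the form $U/(10Z)$. The assumption therefore holds with constant $c$.

**Step 3: the decoys conceal each sign.** Take $x$ uniform and, given $x$, take the phases independent and uniform in $\mathcal W_{x_i}$. Fix $i$, and condition on all signs and phases whose first index differs from $i$.

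Call the $M$ decoys with a common $(i',b)$ a *block*. The probability of a block depends on neither the parameter nor the action. Within a block of phase $\omega$, the position $j$ has law

$$P_\omega(j)\ \propto\ (1-\epsilon)\frac{4M^2}Z\sin^2\frac{\pi(j+\omega)}M+\epsilon,$$

with a normalising constant independent of $\omega$. We may therefore generate in advance a record $\mathcal D$ of which of the $N$ draws are decoys, and which decoys they are.

For fixed $j$, $P_\omega(j)$ is a trigonometric polynomial of degree one in $2\pi\omega/M$. A product of fewer than $M$ such factors has degree less than $M$. Its average over any $M$ equally spaced angles is then its constant Fourier coefficient. In particular, its averages over $\mathcal W_+$ and $\mathcal W_-$ coincide.

Condition on the sequence of blocks visited. The positions in different blocks are independent given $x_i$. If each block $(i,b)$ is visited fewer than $M$ times, $\mathcal D$ therefore has the same law under $x_i=1$ and $x_i=-1$.

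The expected number of visits to one block is at most

$$\bar N:=\frac{5N\nu M^2}{nJ}=O\Big(\frac{c\,n^2vM^5}d\Big)=O\Big(\frac{c\,n^{5/2}\log^{11/2}d}{d^{3/2}}\Big)=O(\log^{-2}d).$$

For large $d$ we have $\bar N\le1/e$. By a union bound, the two laws of $\mathcal D$ are within total variation $J\bar N^M/M!\le1/d$.

**Step 4: the other outcomes.** Given $\mathcal D$, the remaining draws come from groups 1–3. These have constant total probability at least $1/2$, and their law depends on $\theta$ only through $x$.

Flip $x_i$. In groups 1 and 2, the densities are bounded below by a constant, and they change by $O(\Delta/n)$ and $O(\Delta^2)$ respectively. In group 3 the densities are at least $\epsilon$. If $u,u'\in\mathbb R^n$ are the two amplitude vectors of that group, (2) gives

$$\frac1n\sum_j(u_j^2-u_j'^2)^2\le\frac1n\|u-u'\|^2\|u+u'\|^2\le\frac{\Delta^4}{nZ^2}(8v)(8vn)=O(\Delta^4).$$

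For every action, the $\chi^2$ divergence of one draw is thus $O(\Delta^2/n^2+\Delta^4/\epsilon)=O(\Delta^2/n^2)$. By the chain rule, the KL divergence of the transcripts given $\mathcal D$ is $O(N\Delta^2/n^2)=O(\alpha^2)$. Choose $\alpha$ so that Pinsker's inequality bounds their total variation by $1/4$.

Together with Step 3, the transcripts under $x_i=\pm1$ are within total variation $1/2$. Any named action therefore has $\mathbb P(a_i\ne x_i)\ge1/4$ for each $i$, so $\mathbb E[1-q]\ge1/2$. The mean reward is

$$\frac12+\frac{(1-\epsilon)(1-\nu)}{3Z}\,\Delta q,$$

so the model is $(\Delta/14)$-hard. By Lemma A.1, its lift has Bayesian regret $\Omega(\Delta T)=\Omega(n\sqrt{\tau T})$.

**Step 5: positive definiteness and the parameter set.** Within $\{\theta_1=1\}$, the set $\Omega$ is defined by the vanishing of the unused coordinates and the equations

$$\zeta_{ib\omega}^2=\zeta_{ib\omega},\qquad\sum_\omega\zeta_{ib\omega}=1,\qquad\sum_{\omega\in\mathcal W_+}(\zeta_{ib\omega}-\zeta_{i1\omega})=0,\qquad y_{ir}=x_ix_{i+s_r}.$$

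Use $\theta_1$ to make all of these homogeneous of degree two, and add $\|\theta\|^2=R^2\theta_1^2$. Write the resulting equations as $\theta^\top\Phi_j\theta=0$ for $1\le j\le j_0$, with $\Phi_j$ symmetric and $\|\Phi_j\|\le1/2$. Put $\Phi_0=0$ and $\lambda=1/(100dR^2)$. For $\sigma\in\mathcal U$, define

$$\chi_j(\sigma)=\sqrt{1-\lambda R^2}\,e_1+\sqrt\lambda\,(I+\Phi_j)^{1/2}\sigma.$$

The second moment of $\chi_j$ is $(1-\lambda R^2)e_1e_1^\top+\lambda(I+\Phi_j)\succ0$. This form equals one on $\Omega$, and $\chi_j^\top\theta\ge1/2$ there.

Add to the lift new states $(j,\sigma)$, for $0\le j\le j_0$, with reward zero and uniform base measure of total mass $\eta$. Scale the old base measure by $1-\eta$. The new features are as follows.

- From an old state to $(j',\sigma')$, the feature is $\chi_0(\sigma')$.
- From $(j,\sigma)$ to $(j',\sigma')$, it is $\chi_j(\sigma')$.
- From $(j,\sigma)$ to an old state, it is $e_1$.

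All kernels are now positive definite, $z_\theta=1$ on $\Omega$, and Assumption 4.4 persists by (4).

Conversely, suppose that $z_\theta=1$ at all new states. Subtracting the equation for $j=0$ gives $\theta^\top\Phi_j\theta=0$ for every $j$, and then $\theta_1^2=1$. Hence $\Omega$ is exactly the set (1).

From an old state, the new states are entered with probability $\eta$, and otherwise the transition is unchanged. By coupling, the regret bound decreases by at most $2\eta T^2$, which is negligible for small $\eta$.

Finally, the form $\xi_{ibj}$ has norm at most $\sqrt{2M}$, so the decoy features have norm $O(M^{3/2})$. The forms $x_i$ have norm $O(M^{5/2})$ and $\Delta\le1/d$, so all other features have norm $O(1)$. □

### A.4 Proof of Theorem 4.6

We use the log-Sobolev inequality of Mueller & Weissler (1982). For the uniform measure on the unit sphere of $\mathbb R^n$ and Lipschitz $F$, it states that $\mathrm{Ent}(F^2)\le\frac2{n-1}\mathbb E\|\nabla F\|^2$.

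**Lemma A.2.** *Let $m:[-1,1]\to[\frac14,\frac34]$ be nondecreasing and $\lambda$-Lipschitz on $[-1,\frac12]$, with $m(q)-m(\frac12)\le\lambda(1-q)^{-2}$ for $\frac12<q<1$. Let $x$ be uniform on the unit sphere of $\mathbb R^n$, and let a unit vector $a$ return a $\mathrm{Bernoulli}(m(\langle a,x\rangle))$ draw. If $n$ exceeds an absolute constant and $N\lambda^2\le10^{-3}n^2$, then any action named after $N$ draws has $\langle a,x\rangle\le1/2$ with probability at least $1/2$.*

*Proof.* We may assume that the procedure is deterministic, with transcript $Y\in\{0,1\}^N$ of law $P_x$.

**Step 1: a truncated model.** Let $\bar P_x$ be the law of $Y$ when $m$ is replaced by $\bar m(q)=m(\min\{q,1/2\})$, and let $\bar P=\mathbb E_x\bar P_x$. The score $\nabla_x\log\bar P_x(Y)$ is a sum of $N$ martingale differences, each with second moment at most $\frac{16}3\lambda^2$. Apply the log-Sobolev inequality to $F=\sqrt{\bar P_x(Y)}$ and sum over $Y$. In the truncated model this gives

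$$I(x;Y)\le\frac{8N\lambda^2}{3(n-1)}\le0.003\,n.$$

Let $\mathcal I=\log(\bar P_x(Y)/\bar P(Y))$. Its negative part has mean at most one. By Markov's inequality, $\mathcal I\le n/16$ with probability at least $0.9$ for large $n$.

**Step 2: the cap is rarely visited.** Let $\varphi(q)=(1-q)^{-4}\mathbb 1\{q>1/2\}$. For fixed $a$, the density of $\langle a,x\rangle$ is at most $\sqrt n(1-q^2)^{(n-3)/2}$. For large $n$ it follows that

$$\mathbb E_x\varphi(\langle a,x\rangle)\le8\sqrt n\,(3/4)^{(n-11)/2}\le e^{-n/8}.$$

On $\{\mathcal I\le n/16\}$, the joint law of $(x,Y)$ is at most $e^{n/16}$ times the product of its marginals. Every action $a(Y)$ therefore satisfies
$$\mathbb E\big[\varphi(\langle a,x\rangle);\ \mathcal I\le n/16\big]\le e^{-n/16}.$$

Let $S_j=\lambda^2\sum_{l\le j}\varphi(\langle a_l,x\rangle)$. Let $\mathcal E$ be the event that $S_N\le10^{-3}$ and the named action has overlap at most $1/2$. In the truncated model, Markov's inequality gives $\mathbb P(\mathcal E)\ge0.9-(n^2+1)e^{-n/16}\ge0.8$.

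**Step 3: removing the truncation.** Let $P'_x$ use $m$ in round $j$ if $S_j\le10^{-3}$, and $\bar m$ otherwise. Since $(m-\bar m)^2\le\lambda^2\varphi$, we have $\mathrm{KL}(\bar P_x\|P'_x)\le\frac{16}3\cdot10^{-3}$. Their total variation is thus below $0.1$. The laws $P'_x$ and $P_x$ agree on $\mathcal E$, so $\mathcal E$ has probability at least $0.7$ in the true model. □

*Proof of Theorem 4.6.* In the model of Section 5.2, take

$$\Delta=\tfrac14\min\big\{1,\ \sqrt{\kappa-1},\ Gn/\sqrt{1000N}\big\}.$$

On $\Omega$ we have $1\le L\le(1+\sqrt\kappa)/2$. Hence $z_\theta=L^2+\Delta^2q^2$ lies between $1$ and $\frac{1+\kappa}2+\frac{\kappa-1}{16}<\kappa$.

Put $y=\Delta q/L$. The amplitudes $(1\pm y)/\sqrt{1+y^2}$ exceed $0.7$, and the mean reward is

$$m(q)=\frac12+(1-\epsilon)\frac y{1+y^2}.$$

We have $dy/dq=\Delta G/L^2$. Moreover $L\ge G/2$ for $q\le1/2$, and $L\ge G(1-q)$ for $q\ge0$. So Lemma A.2 applies with $\lambda=4\Delta/G$. Since $m(1)-m(1/2)\ge\frac12(\frac{16}{17}-\frac12)\Delta\ge\Delta/5$, the model is $(\Delta/10)$-hard. Lemma A.1 and $G\ge\sqrt\kappa/4$ give the stated bound.

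To make the kernels positive definite, append to each state a component $\sigma\in\mathcal U$, uniform under $\mu$. Add $\eta\sigma'$ to every nonzero feature, where $\sigma'$ belongs to the next state. Each kernel gains a positive multiple of $I$, and $z_\theta$ increases by at most $2\eta^2$. For small $\eta$, the amplitudes of nonzero features remain above $1/2$, so (4) gives $c=1/10$. The transitions converge uniformly as $\eta\to0$, so half of the lower bound survives.

For the last claim, let $\psi_0^\top\theta$ equal $\sqrt{2\Delta}\,\theta_1$ at $+$ and $\sqrt2L$ at $-$, with
$$\Delta=\min\big\{\tfrac14,\ G^2n/(8\sqrt{1000N})\big\}.$$
Then $z_\theta=L^2+\Delta\in[1,\kappa)$ and $m(q)=\frac14+\frac12\Delta/(L^2+\Delta)$. Lemma A.2 applies with $\lambda=8\Delta/G^2$. Since $G\ge2$, we have $m(1)-m(1/2)\ge\frac12(\frac45-\frac49)\Delta\ge\Delta/6$. Lemma A.1 and the same perturbation finish the proof. □

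### A.5 Proof of Theorem 4.7

Index steps by $t=(k,h)$, and let $\mathsf h_t(\theta)=\mathrm{SH}(p_\theta:p_{\theta^*})$ at $(s_t,a_t)$. Write $u_*$, $p_*$ and $P_*$ for the true amplitude, density and transition operator. Let $V_h^k$ be the value function of $\pi_k$ under $\theta_k$. Smoothing gives $\mathrm{span}(V_h^k)\le1+(1-\epsilon)\,\mathrm{span}(V_{h+1}^k)$, so all spans are at most $\tau$. At $(s_t,a_t)$, define

$$\varepsilon_t(\theta)=\int V_{h+1}^k(p_\theta-p_*)\,d\mu,\qquad\sigma_t^2=1+\mathrm{Var}_{p_*}(V_{h+1}^k).$$

Finally, let $\mathcal X=\mathbb E\sum_t|\varepsilon_t(\theta_k)|$.

**Step 1: confidence sets.** We follow Theorem C.7 of Anonymous (2027), with a finer net. Since $z_\theta\ge1$, we have $BR\ge1$, and $u_\theta$ is $2B^2R$-Lipschitz on $\Omega$.

Take a net of $\Omega$ with radius $\sqrt\epsilon/(4TB^2R)$ and log-cardinality $O(d\Lambda)$. Moving to the nearest net point changes the total log-likelihood by at most one, and costs total squared Hellinger distance at most one.

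For each net point, $\prod_t\sqrt{p_\theta/p_*}\,e^{\mathsf h_t(\theta)}$ is a nonnegative supermartingale. By Ville's inequality and a union bound, with probability at least $1-1/T$,

$$\sum_t\mathsf h_t(\theta)\le O(d\Lambda)-\tfrac12\sum_t\log(p_\theta/p_*)$$

at all times and all net points. Apply this to the net point nearest $\hat\theta_k$, and use the triangle inequality for the Hellinger distance. On this event, for all $k$,

$$\theta^*\in\mathcal C_k,\qquad\sum_{t\text{ before episode }k}\mathsf h_t(\theta)\le4\beta\quad\text{for all }\theta\in\mathcal C_k.\tag{5}$$

Optimism and telescoping of the Bellman equation give $\mathrm{Regret}(K)\le\mathcal X+1$.

**Step 2: linearisation.** In $L^2(\mu)$, write $u_\theta=\rho u_*+u^\perp$ with $u^\perp\perp u_*$. Then

$$\delta_t(\theta):=\|u^\perp\|^2=1-\rho^2=\frac{\theta^\top\mathcal K_t^\perp\theta}{z_\theta},\qquad\mathcal K_t^\perp:=\mathcal K-\frac{\mathcal K\theta^*\theta^{*\top}\mathcal K}{z_{\theta^*}}\succeq0.$$

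The function $g$ is even and 1-Lipschitz, so $\mathsf h_t\le1-|\rho|$. Assumption 4.4 gives $2\mathsf h_t\ge c\|u_\theta-u_*\|^2$. Hence

$$\mathsf h_t\le\delta_t\le2\mathsf h_t/c.\tag{6}$$

Let $F_t=V_{h+1}^k-\int V_{h+1}^ku_*^2\,d\mu$ and $\ell_t=\int F_tu_*\psi\,d\mu$. Then $|F_t|\le\tau$ and $\|\ell_t\|\le\tau B$. Expanding $u_\theta^2$ gives

$$\varepsilon_t(\theta)=(1-\epsilon)\Big(\frac{2\rho\,\ell_t^\top\theta}{\sqrt{z_\theta}}+\int F_t(u^\perp)^2d\mu\Big),\tag{7}$$

where the last integral is at most $\tau\delta_t$ in absolute value. Centring $V_{h+1}^k$ under $p_*$ and writing $p_\theta-p_*=2\sqrt{p_*}(\sqrt{p_\theta}-\sqrt{p_*})+(\sqrt{p_\theta}-\sqrt{p_*})^2$ also gives

$$|\varepsilon_t(\theta)|\le2\sigma_t\sqrt{2\mathsf h_t}+2\tau\mathsf h_t.\tag{8}$$

**Step 3: localisation.** We use the elliptical potential argument (Abbasi-Yadkori et al., 2011). For positive semidefinite $X_k$, put $\Sigma_k=R^{-2}I+\sum_{j<k}X_j$ and $x_k=\mathrm{Tr}(\Sigma_k^{-1}X_k)$. Then $\theta^\top X_k\theta\le x_k\|\theta\|_{\Sigma_k}^2$. Since $\det\Sigma_{k+1}\ge(1+x_k)\det\Sigma_k$,

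$$\sum_k\min\{1,x_k\}\le2d\log\Big(1+R^2\sum_k\mathrm{Tr}X_k\Big).\tag{9}$$

The right side is $O(d\Lambda)$ in both applications below. We work on the event (5).

First take $X_k=\sum_{t\in k}\mathcal K_t^\perp$. By (5) and (6), every $\theta\in\mathcal C_{k'}$ with $k'\ge k$ satisfies
$$\|\theta\|^2_{\Sigma_k}\le b:=1+8\kappa\beta/c.$$
Call episode $k$ *local* if $x_k\le c/(2\tau^2b)$. By (9), only $O(\kappa\tau^2d^2\Lambda^2/c^2)$ episodes are not local.

For $t$ in a local episode and $\theta$ as above, $\delta_t(\theta)\le c/(2\tau^2)$. Since $c\le1$, this gives $\rho^2\ge1/2$. By (6) it also gives $\tau\mathsf h_t\le\tau\delta_t\le\sqrt{\mathsf h_t}$. Then (8) yields $|\varepsilon_t(\theta)|\le5\sigma_t\sqrt{\mathsf h_t}$, and (7) yields

$$|\ell_t^\top\theta|\le8\sigma_t\sqrt{\kappa\,\mathsf h_t(\theta)}.\tag{10}$$

**Step 4: a potential free of $c$.** Now take $X'_k=\sum_{t\in k}\ell_t\ell_t^\top/\sigma_t^2$ for local $k$, and $X'_k=0$ otherwise. Define $\Sigma'_k$ and $x'_k$ accordingly. By (5) and (10), $\|\theta_k\|^2_{\Sigma'_k}\le1+256\kappa\beta$.

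By (9), at most $O(d\Lambda)$ episodes have $x'_k>1$. Summing over the local episodes with $x'_k\le1$,

$$\sum_t\frac{(\ell_t^\top\theta_k)^2}{\sigma_t^2}=O(\kappa d^2\Lambda^2),\qquad\sum_t\delta_t(\theta_k)=O(bd\Lambda).$$

In these episodes we use $|\varepsilon_t(\theta_k)|\le2|\ell_t^\top\theta_k|+\tau\delta_t(\theta_k)$, which follows from (7). In all other episodes, and when (5) fails, we use $|\varepsilon_t|\le\tau$. The Cauchy–Schwarz and Jensen inequalities give

$$\mathcal X=O\Big(d\Lambda\sqrt{\kappa\,\mathbb E\textstyle\sum_t\sigma_t^2}+\kappa H\tau^3d^2\Lambda^2/c^2\Big).\tag{11}$$

**Step 5: total variance.** Let $\bar V_h=V_h^k-\inf V_h^k\in[0,\tau]$. Rewards are nonnegative, so $\inf V_h^k\ge\inf V_{h+1}^k$. The Bellman equation then gives $\bar V_h(s_t)-P_*\bar V_{h+1}\le1+|\varepsilon_t(\theta_k)|$. Since $\bar V_{H+1}=0$, telescoping gives

$$\mathbb E\sum_t\sigma_t^2\le T+\mathbb E\sum_t\big[\bar V_h(s_t)^2-(P_*\bar V_{h+1})^2\big]\le T+2\tau(T+\mathcal X).\tag{12}$$

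Substituting (12) into (11) and solving for $\mathcal X$ proves the first bound.

If the kernel is constant, $\delta_t(\theta)$ does not depend on $t$. Then (5) and (6) give $\mathsf h_t(\theta_k)\le8\beta/(c(k-1)H)$ for $k\ge2$. These terms sum to $O(d\Lambda^2/c)$, and the first episode contributes at most $H\tau$ to $\mathcal X$. Summing (8), applying Cauchy–Schwarz and using (12) proves the second bound. □
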